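# Optimal Multirate Packet Delivery: Any Number of Users with One at Capacity, and the Full Three-User Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the long-run rates at which one packet stream can be delivered in order to users with different link capacities. Erasures are independent and memoryless, feedback is perfect, the capacities are known and buffers are unlimited. Our upper bounds hold for all codes, and our schemes are linear over any field with more elements than there are users. Suppose one user is served at its link capacity $\theta$ and packets arrive at least that fast. We show that a user of capacity $c$ can then obtain at most $\min\{\theta,\ c^2(1-\theta)/(\theta(1-c))\}$, and that all users can obtain this rate simultaneously, however many there are. For three users we determine the whole region of delivery rates. It is not convex when the capacities are distinct and the arrival rate exceeds the smallest of them. The whole region for four or more users remains open.

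## I. Introduction

Streaming and progressive download send the same sequence of packets to many users, and a user can consume a packet only after all earlier ones. When the users have different erasure probabilities, serving everyone at the pace of the weakest wastes the good links. One would like each user to advance through the stream at its own rate. This is called multirate packet delivery.

Block codes for erasure broadcast with feedback have been studied in depth. For independent messages, the capacity region is known for three users, for symmetric channels and under certain fairness constraints [1], [2]. Three configurations with nested messages were solved in [3]. A block code has one deadline, however, while in-order delivery constrains the users at all times. Networks with finitely many decoding times were considered in [4].

Non-block-based codes address in-order delivery directly. Sundararajan, Sadeghi and Médard [5] proposed combining the next required packets of the users. Fu, Sadeghi and Médard [6] adapted this scheme to multirate delivery and estimated its rates, using approximations that are exact for the two strongest users. Joshi, Kochman and Wornell [7] analyzed schemes of this type for two users.

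Zarrabian, Tabataba, Molavipour and Sadeghi [8] studied the scheme of [5] with random arrivals. When the arrival rate is at least the largest capacity $c_1$, their estimate for a user of capacity $c_i$ simplifies to

$$\frac{c_i^2(1-c_1)}{c_1(1-c_i)}.\tag{1}$$

The estimate counts a slot as useful to a user whenever that user has overheard the packet being sent to the strongest user. But the same slot may carry packets for other users, which it cannot cancel. The authors of [8] report that the rates of weak users appear to vanish as users are added. They leave open the design of a code that supports many users.

### A. Approach and contributions

We work in the model of [8], with independent erasures and perfect feedback, and allow arbitrary codes.

- We solve this design problem in terms of long-run rates. A new scheme gives every user the rate (1), for any number of users, and no code gives any user more while the strongest is at capacity. So at this operating point the weak users need not compete at all. At lower arrival rates $\lambda$, we give a simultaneous guarantee that is independent of the number of users. We also find each weak user's exact individual optimum when all users of capacity at least $\lambda$ get rate $\lambda$. The scheme is described in Section II and analyzed in Section III-B.

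- We prove that the scheme of [5] does not have the rates (1) when there are three or more users, the capacities are distinct and $\lambda>c_1$ (Section III-C).

- We prove an outer bound that combines the decoding constraints at all time scales (Section III-A), and show that it is tight for three users (Section IV). The resulting region can be non-convex and strictly smaller than its block counterpart. Section V gives numerical values and Section VI concludes.

We borrow two ideas. Replacing a missing symbol by an overheard combination that contains it comes from [1], [2]. Pooling the outputs of several users in a converse goes back to [9] and is also used in [1], [2]. The new ingredients are a replacement rule that balances the needs of all users at once, and the averaging over time scales.

## II. System Model

A sender broadcasts packets $\mathbf p_1,\mathbf p_2,\ldots$ to users $U_1,\ldots,U_\nu$. The packets are independent uniform symbols of $\mathbb F_q$, where $q>\nu$. They arrive by an independent Bernoulli process of rate $\lambda\in(0,1]$.

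In slot $t$ the sender transmits one symbol $s(t)\in\mathbb F_q$. User $U_i$ receives it with probability $c_i\in(0,1)$, independently of everything else. The sender knows the capacities $c_i$ and learns after each slot who received it. Buffers are unlimited. We write $\bar x=1-x$, $x^+=\max\{x,0\}$ and

$$c_S=1-\prod_{i\in S}\bar c_i,$$

with abbreviations such as $c_{12}$ for $c_{\{1,2\}}$.

**Definition 1.** In a *scheme*, $s(t)$ is any function of the packets that have arrived, the arrival and erasure history, and a random seed. A user decodes from its received symbols and may also use the history and the seed.

**Definition 2.** A vector $\boldsymbol R=(R_1,\ldots,R_\nu)$ is *achievable* if some scheme has the following property. For every $i$ and every $0\le r<R_i$, the probability that $U_i$ decodes $\mathbf p_1,\ldots,\mathbf p_{\lfloor rt\rfloor}$ correctly at time $t$ tends to one as $t\to\infty$.

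Our schemes are linear, and their users need only the coefficient vectors, whose overhead we ignore as in [8]. They make no errors and satisfy $\liminf d_i(t)/t\ge R_i$ almost surely, where $d_i(t)$ is the length of the prefix decoded by $U_i$.

The sender can simulate a user's channel, so we may add a fictitious user or drop users from an achievable vector. It can also lower a user's capacity by ignoring acknowledgments at random.

### A. Coding scheme

We call $U_1$ the *leader* and the other users *followers*. The target rates satisfy $R_j\le R_1$, and we put $\kappa_j=R_j/R_1$. We identify a linear combination of packets with its coefficient vector.

**Definition 3.** *Episode* $n$ is the run of slots in which $\mathbf p_n$ is sent to the leader, ending with the first slot that the leader receives. Its last transmission is $\mathbf y_n$. The set of followers that receive at least one of its slots is $E_n$.

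**Definition 4.** A *token* of follower $U_j$ is a linear combination that the sender still owes to $U_j$. It has a *label*, which is a set of followers containing $j$.

The label lists users that will be able to cancel the token. Time is divided into frames, and frame $k$ contains $k$ episodes. Let $N_k=k(k+1)/2$, with $N_k=0$ for $k\le0$.

**Algorithm 1 (frame $k$).**

1. Wait until $\mathbf p_{N_k}$ has arrived.
2. *Loading.* Each follower $U_j$ takes its next batch of consecutive indices $n\le N_{k-1}$. If $j\notin E_n$, then $\mathbf y_n$ becomes a token of $U_j$ with label $E_n\cup\{j\}$.
3. *Leader stage.* For $n=N_{k-1}+1,\ldots,N_k$, set $\mathbf g=\mathbf p_n$ and $T=\varnothing$, and repeat the following until the leader receives a slot.
   - (a) For each $j\in T$, select at most one token $\mathbf x_j$ of $U_j$ whose label contains $T$. If one is selected, $U_j$ is *served*.
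   - (b) Send $s=\alpha_0\mathbf g+\sum_j\alpha_j\mathbf x_j$. Let $Z$ be the set of followers that receive it.
   - (c) For each served $U_j$, delete $\mathbf x_j$ if $j\in Z$. Otherwise either keep it or *promote* it, that is, replace it by $s$ with label $T\cup Z$.
   - (d) Set $\mathbf g\leftarrow s$ and $T\leftarrow T\cup Z$.
4. *Clearing stage.* Repeat (a)–(c) without $\mathbf g$, for sets $T$ chosen by the sender, until no token remains. A token sent alone has coefficient one.

The batches and the rules for selection and promotion are specified in Sections III-B and IV.

**Example 1.** Let $U_2$ have a token $\mathbf x$ with label $\{2\}$, and let $U_3$ have a token $\mathbf w$ that $U_2$ knows. The leader knows both.

| Slot | $T$ | Transmission | Received by |
|---|---|---|---|
| 1 | $\varnothing$ | $\mathbf p_{11}$ | $U_2$ |
| 2 | $\{2\}$ | $\mathbf p_{11}+\mathbf x$ | $U_1,U_3$ |
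| 3 | $\varnothing$ | $\mathbf p_{12}$ | $U_2,U_3$ |
| 4 | $\{2,3\}$ | $\mathbf p_{12}+(\mathbf p_{11}+\mathbf x)+\mathbf w$ | all |

After slot 2, $\mathbf x$ is promoted to $\mathbf p_{11}+\mathbf x$. Slot 4 then serves all three users, although $U_3$ never learns $\mathbf x$.

**Lemma 1.** If $q$ is at least the number of users, the coefficients can be chosen so that the leader decodes $\mathbf p_n$ at the end of episode $n$, and at the end of each frame every follower has decoded all its batches so far.

*Proof.* Let $K_j$ be the span of what $U_j$ has received, and let $A_j$ be the span of $K_j$ and the current tokens of $U_j$. We maintain three properties:

- No $A_j$ ever shrinks.
- Each token lies in $A_i$ for every $i$ in its label, and $\mathbf g\in A_i$ for every $i\in T$.
- In episode $n$, the newest packet with a nonzero coefficient in $\mathbf g$ is $\mathbf p_n$.

Loading preserves them, because $\mathbf y_n\in A_i$ for $i\in E_n$ from the end of episode $n$ onward.

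Consider a slot. By the second property, $s\in A_i$ for all $i\in T$. For a served $U_j$, let $A_j^-$ be the span of $K_j$ and its tokens other than $\mathbf x_j$. If $\mathbf x_j\notin A_j^-$, require $s\notin A_j^-$. In episode $n$, also require a nonzero coefficient of $\mathbf p_n$ in $s$.

Each requirement excludes a proper subspace of coefficient vectors $(\alpha_j)$. There are at most $q$ requirements, and $q$ proper subspaces of $\mathbb F_q^d$ cover at most $q(q^{d-1}-1)+1<q^d$ points. So a valid choice exists.

With this choice, $A_j^-+\operatorname{span}(s)=A_j$. Neither deletion on reception nor promotion shrinks $A_j$. After the slot, $s\in A_i$ for all $i\in T\cup Z$, so all three properties persist.

By the third property, $\mathbf y_1,\ldots,\mathbf y_m$ and $\mathbf p_1,\ldots,\mathbf p_m$ have the same span for every $m$. The leader receives every $\mathbf y_n$. At the end of a frame $A_j=K_j$, and this space contains $\mathbf y_n$ for every $n$ in the batches of $U_j$. ∎

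**Lemma 2.** Let $0<R_1\le\lambda$. Suppose that, almost surely, frame $k$ uses at most $k/R_1+o(k)$ slots after step 1, and the first $k$ batches of $U_j$ cover $\kappa_jN_k-o(N_k)$ indices. Then $\liminf d_j(t)/t\ge R_j$ almost surely for every user.

*Proof.* Packet $\mathbf p_{N_l}$ arrives by time $N_l/R_1+o(N_l)$. Let $l\le k$ be the last frame that had to wait, or $l=1$ if none did. Frame $k$ ends by time

$$\frac{N_l}{R_1}+\frac{N_k-N_{l-1}}{R_1}+o(N_k)=\frac{N_k}{R_1}+o(N_k).$$

Now use Lemma 1 and $N_{k+1}/N_k\to1$. ∎

The erasure patterns of the episodes are independent and identically distributed. For a set $S$ of followers, considering the first slot of an episode received by someone in $S\cup\{1\}$ gives

$$\mathbb E[\text{number of slots that begin with }T\cap S=\varnothing]=\frac1{c_{S\cup\{1\}}},\qquad \Pr(E_n\cap S=\varnothing)=1-\frac{c_S}{c_{S\cup\{1\}}}.\tag{2}$$

Below, $o(k)$ estimates hold almost surely and uniformly within frame $k$. Unless stated otherwise, each count is either a sum of $O(k)$ independent variables with geometric tails, or differs from the sum of its conditional means by a martingale with $O(k)$ bounded increments. By the Bernstein and Azuma inequalities, the probability of a deviation above $k^{2/3}$ anywhere in the frame is summable in $k$. The Borel–Cantelli lemma then applies.

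## III. Delivery Rate Analysis

### A. Outer bound

Drop the users of rate zero and number the others so that $R_1\ge\cdots\ge R_\nu>0$. Put $\Phi_0=0$, and for $S\subseteq\{j+1,\ldots,\nu\}$ define

$$\Phi_j(S)=\max\left\{\Phi_{j-1}(S),\ \frac{R_j}{c_{S\cup\{j\}}}+R_j\sum_{l=1}^{j-1}\Phi_l(S\cup\{j\})\Big(\frac1{R_{l+1}}-\frac1{R_l}\Big)\right\}.\tag{3}$$

**Theorem 1.** Every achievable vector satisfies $R_1\le\lambda$ and $\Phi_\nu(\varnothing)\le1$.

Keeping only two users, with $R_i\le R_j$, recovers the bound familiar from block coding:

$$\frac{R_i}{c_i}+\frac{R_j-R_i}{c_{ij}}\le1.\tag{4}$$

*Proof.* A packet that has not arrived is independent of all observations, so $R_1\le\lambda$.

*Step 1: one decoding time.* Let $\Omega$ consist of the seed and the entire arrival and erasure sequences. Let $Y_S^t$ be the outputs of the users in $S$ up to slot $t$, and let $\mathbf p^m=(\mathbf p_1,\ldots,\mathbf p_m)$. With logarithms to base $q$, put

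$$e_S(m,u)=H\big(s(u)\mid Y_S^{u-1},\mathbf p^m,\Omega\big)\in[0,1].$$

This is nonincreasing in $m$ and in $S$.

For a fixed value of $\Omega$, the conditional entropy of $s(u)$ above does not depend on the erasures in slot $u$ or later. Someone in $S$ receives slot $u$ with probability $c_S$, independently of the rest of $\Omega$. The chain rule therefore gives

$$H(Y_S^t\mid\mathbf p^m,\Omega)=c_S\sum_{u\le t}e_S(m,u).$$

Fix $j\in S$ and $0<r<R_j$. By Fano's inequality, $I(\mathbf p^{\lfloor rt\rfloor};Y_S^t\mid\Omega)=rt+o(t)$. Extend $e_S$ to real arguments as $e_S(\lfloor m\rfloor,\lceil u\rceil)$. Substituting $u=vt$, we obtain

$$\lim_{t\to\infty}\int_0^1\big[e_S(0,vt)-e_S(rt,vt)\big]\,dv=\frac r{c_S}.\tag{5}$$

*Step 2: averaging over time scales.* The functions

$$x\mapsto\frac1{\ln L}\int_1^L e_S(xu,u)\,\frac{du}u,\qquad x\ge0,$$

are nonincreasing and take values in $[0,1]$. By Helly's selection theorem they converge pointwise, for all $S$, along some sequence $L\to\infty$. The limits $f_S(x)$ are nonincreasing in $x$ and in $S$.

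For fixed $v>0$, the substitution $u=vt$ shows that along this sequence

$$\frac1{\ln L}\int_1^L e_S(rt,vt)\,\frac{dt}t\to f_S(r/v),$$

since moving the limits of integration changes the integral by a bounded amount. The same holds with $r=0$. Averaging (5) in this way and using dominated convergence gives $\int_0^1[f_S(0)-f_S(r/v)]\,dv=r/c_S$. Equivalently,

$$\int_r^\infty\frac{f_S(0)-f_S(x)}{x^2}\,dx=\frac1{c_S}\qquad(0<r<R_j).$$

The integrand is nonnegative and the right side does not depend on $r$. Since $f_S$ is monotone, it is constant on $[0,R_j)$. Letting $r\uparrow R_j$ yields

$$f_S(x)=\frac{R_j}{c_S}+R_j\int_{R_j}^\infty\frac{f_S(y)}{y^2}\,dy\qquad(j\in S,\ x<R_j).\tag{6}$$

*Step 3: induction.* We claim that $f_S(x)\ge\Phi_j(S)$ for $x<R_j$ and $S\subseteq\{j+1,\ldots,\nu\}$. The first term of (3) is covered by the induction hypothesis, since $R_j\le R_{j-1}$, and is zero when $j=1$.

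For the second term, use $f_S\ge f_{S\cup\{j\}}$ and apply (6) to $S\cup\{j\}$. On each interval $(R_{l+1},R_l)$ with $l<j$, the hypothesis gives $f_{S\cup\{j\}}\ge\Phi_l(S\cup\{j\})$. Integrating proves the claim. Finally, $f_\varnothing\le1$. ∎

### B. Any number of users

For $\theta\in(0,1)$ define

$$\rho_\theta(c)=\min\Big\{\theta,\ \frac{c^2\,\bar\theta}{\theta\,\bar c}\Big\}.$$

This equals $\theta$ exactly when $c\ge\theta$.

**Theorem 2.** The following hold for any number of users.

(a) For every $\theta\in(0,1)$ with $\theta\le\lambda$, the rates $R_i=\rho_\theta(c_i)$ are simultaneously achievable.

(b) Let $U_h$ be any user with $c_h\le\lambda$. A vector with $R_h=c_h$ is achievable if and only if $R_i\le\rho_{c_h}(c_i)$ for every $i$.

(c) Suppose $\mathcal H=\{j:c_j\ge\lambda\}$ is nonempty, let $c_h$ be its smallest capacity, and let $i\notin\mathcal H$. Among achievable vectors with $R_j=\lambda$ for all $j\in\mathcal H$, the largest value of $R_i$ is

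$$\rho_\lambda(c_i)+\frac{c_i(\lambda-c_i)}{\bar c_i}\Big(\frac1\lambda-\frac1{c_h}\Big).\tag{7}$$

Since $\lambda-c_i\le\lambda\bar c_i$, the second term of (7) is at most $c_h-\lambda$. So in case (c), the scheme of (a) with $\theta=\lambda$ brings all users within $c_h-\lambda$ of their individual optima at once.

*Proof.* We first analyze Algorithm 1 when every follower has $c_j\le c_1$. Put

$$\pi_j=\frac{c_j\bar c_1}{c_1\bar c_j}\le1,\qquad\kappa_j^*=\frac{c_j\pi_j}{c_1}=\frac{\rho_{c_1}(c_j)}{c_1},$$

and let $\kappa_j\in[\kappa_j^*,1]$. The rules are as follows.

- The batch of $U_j$ in frame $k$ is $\kappa_jN_{k-2}<n\le\kappa_jN_{k-1}$.
- In the leader stage, each $j\in T$ is served with a token of label exactly $T$, if it has one.
- If a served $U_j$ misses the slot and $Z\not\subseteq T$, its token is promoted with probability $\pi_j$.
- In the clearing stage, each remaining token is repeated alone until its owner receives it.

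*Step 1: supply matches demand.* Fix a follower $j$. Let $P(T',T)=\Pr(T'\cup Z=T)$, and let $\mu(T)$ be the mean number of slots of an episode that begin with the set $T$. For $T\ni j$, let $a(T)=\Pr(E_n=T\setminus\{j\})$. Conditioning on the preceding slot and on the last slot, respectively, gives

$$\mu(T)=\bar c_1\sum_{T'}\mu(T')P(T',T),\qquad a(T)=c_1\sum_{T'\not\ni j}\mu(T')P(T',T\setminus\{j\}).$$

If $j\notin T'$, independence of the erasures gives $P(T',T)=(c_j/\bar c_j)P(T',T\setminus\{j\})$. Hence

$$\mu(T)=\pi_ja(T)+\bar c_1\sum_{T'\ni j}\mu(T')P(T',T).$$

Multiply by $c_j/c_1$, and use $c_j\bar c_1/c_1=\bar c_j\pi_j$ and $c_j/c_1=c_j+\bar c_j\pi_j$. Moving the term $T'=T$ to the left gives

$$\gamma(T)\mu(T)=\kappa_j^*a(T)+\sum_{T':\ j\in T'\subsetneq T}w(T',T)\mu(T'),\tag{8}$$

where

$$\gamma(T)=c_j+\bar c_j\pi_j\big(1-P(T,T)\big),\qquad w(T',T)=\bar c_j\pi_jP(T',T).$$

Here $\gamma(T)$ is the probability that a selected token of label $T$ is deleted or promoted. Also, $w(T',T)$ is the probability that a selected token of label $T'$ is promoted to label $T$. Thus (8) says that tokens of each label are supplied exactly as fast as they can be used.

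*Step 2: almost no opportunity is lost.* At a given moment of the leader stage, let $\varphi$ be the fraction of the $k$ episodes completed. Let $M_T$ count the slots so far with set $T$, and let $W_T$ count those among them in which $U_j$ was not served. Then $M_T=\varphi k\mu(T)+o(k)$. The number of tokens of $U_j$ with label $T$ is

$$Q_T=k\kappa_ja(T)+\sum_{T':\ j\in T'\subsetneq T}w(T',T)(M_{T'}-W_{T'})-\gamma(T)(M_T-W_T)+o(k).$$

We show by induction on $|T|$ that $W_T=o(k)$ throughout the stage. If this holds for the proper subsets of $T$, then (8) gives

$$Q_T=k(\kappa_j-\varphi\kappa_j^*)a(T)+\gamma(T)W_T+o(k).$$

The first term is nonnegative and $\gamma(T)\ge c_j$. So $W_T=o(k)$ whenever $Q_T=0$. Since $W_T$ grows only when $Q_T=0$, the induction is complete.

At $\varphi=1$, summing over $T$ and using (2) shows that $U_j$ has $k(\kappa_j-\kappa_j^*)(1-c_j/c_{1j})+o(k)$ tokens left. Each takes $1/c_j$ slots on average to clear. The frame therefore lasts

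$$k\Big[\frac1{c_1}+\sum_{j\ge2}(\kappa_j-\kappa_j^*)\Big(\frac1{c_j}-\frac1{c_{1j}}\Big)\Big]+o(k)\tag{9}$$

slots.

*Step 3: the three claims.* For (a), add a fictitious leader of capacity $\theta$ and lower all larger capacities to $\theta$. There are now $\nu+1\le q$ users. Take $\kappa_j=\kappa_j^*$. By (9), a frame lasts $k/\theta+o(k)$ slots, and Lemma 2 gives the rates $\theta\kappa_j^*=\rho_\theta(c_j)$.

For (b), sufficiency follows from (a). Conversely, let $R_h=c_h$. A rate $R_i>c_h$ violates (4). For $R_i\le c_h$, inequality (4) rearranges to $R_i\le c_i^2\bar c_h/(c_h\bar c_i)$.

For (c), solving (4) for $R_i$ with $R_h=\lambda$ gives the upper bound $c_i(c_{hi}-\lambda)/(c_h\bar c_i)$, which equals (7). To attain it, make $U_h$ the leader and lower the other capacities in $\mathcal H$ to $c_h$. Take $\kappa_j=\kappa_j^*$ for $j\ne i$, which equals one on $\mathcal H$.

Since $\kappa_i^*(1/c_i-1/c_{hi})=1/c_h-1/c_{hi}$, the bracket in (9) equals $\kappa_i/c_i+(1-\kappa_i)/c_{hi}$. It is $1/c_h\le1/\lambda$ at $\kappa_i=\kappa_i^*$ and $1/c_i>1/\lambda$ at $\kappa_i=1$. Choose $\kappa_i$ so that it equals $1/\lambda$. Lemma 2 then gives $R_i=\lambda\kappa_i$, with equality in (4). ∎

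### C. The earlier scheme

The scheme of [5], as used in [8], scans the users' next required packets from newest to oldest. It adds such a packet, with a nonzero coefficient, exactly when a user requiring it already knows the combination built so far. A user has *seen* $\mathbf p_n$ if it knows a combination whose newest packet is $\mathbf p_n$.

**Proposition 1.** Let $\nu\ge3$ and $\lambda>c_1>\cdots>c_\nu$, and put $\rho_i=\rho_{c_1}(c_i)$. Under the scheme of [5], the event that $d_i(t)/t\to\rho_i$ for all $i$ has probability zero.

*Proof.* On this event, eventually $d_1>\cdots>d_\nu$ and the newest packet in every transmission is $\mathbf p_{d_1+1}$. Time then splits into episodes as in Definition 3.

By (2), $U_3$ sees a fraction $c_3/c_{13}$ of the packets during their own episodes. Together with its decoded prefix, these account for

$$\rho_3t+(c_1-\rho_3)\frac{c_3}{c_{13}}\,t+o(t)=c_3t+o(t)$$

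seen packets by time $t$. A user cannot see more packets than it has received symbols. So $U_3$ sees only $o(t)$ other packets.

A positive fraction of the indices $n$ have $E_n\cap\{2,3\}=\varnothing$. Such a packet is not sent again until it becomes the next required packet of $U_2$, which must eventually happen. With a fixed positive probability, the next three slots are then received, among the first three users, by exactly $\{U_1\}$, $\{U_2,U_3\}$ and $\{U_3\}$.

In that case the second slot carries a new packet $\mathbf p_m$ alone. The third carries $\mathbf p_m$, $\mathbf p_n$ and possibly packets older than $\mathbf p_n$. Hence $U_3$ sees $\mathbf p_n$.

These three-slot windows begin at stopping times, and taking every third one makes them disjoint. By the strong law, $U_3$ sees in this way a positive fraction of the packets with $d_3(t)<n\le d_2(t)$. Since $\rho_2>\rho_3$, their number is linear in $t$, a contradiction. ∎

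## IV. Three-User Analysis

**Theorem 3.** Let $\nu=3$, with arbitrary capacities, and number the users so that $R_1\ge R_2\ge R_3\ge0$. Put $\sigma=R_3/R_2$, with $\sigma=0$ if $R_2=0$. Then $\boldsymbol R$ is achievable if and only if $R_1\le\min\{\lambda,c_1\}$ and

$$\frac{R_2}{c_2}+\frac{R_1-R_2}{c_{12}}\le1,\tag{10}$$

$$\frac{R_3}{c_3}+\frac{R_1-R_3}{c_{13}}\le1,\tag{11}$$

$$\frac{R_3}{c_3}+\frac{R_2-R_3}{c_{23}}+(R_1-R_2)\Big(\frac{\sigma}{c_{13}}+\frac{1-\sigma}{c_{123}}\Big)\le1.\tag{12}$$

The usual single-deadline argument gives (12) only with $\sigma$ replaced by zero.

**Corollary 1.** If a network contains three users with $c_1>c_2>c_3$ and $\lambda>c_3$, its set of achievable vectors is not convex.

*Proof of Theorem 3.* From (3), $\Phi_1(S)=R_1/c_{S\cup\{1\}}$ and

$$\Phi_2(S)=\max\Big\{\frac{R_1}{c_{S\cup\{1\}}},\ \frac{R_2}{c_{S\cup\{2\}}}+\frac{R_1-R_2}{c_{S\cup\{1,2\}}}\Big\},$$

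$$\Phi_3(\varnothing)=\max\Big\{\Phi_2(\varnothing),\ \frac{R_3}{c_3}+\sigma\frac{R_1-R_2}{c_{13}}+(1-\sigma)\Phi_2(\{3\})\Big\}.$$

Expanding the maxima, Theorem 1 gives the stated conditions when $R_3>0$. When $R_3=0$, conditions (11) and (12) follow from $R_1\le c_1$ and (10), which hold by Theorem 1 for fewer users.

For achievability, assume $R_2>0$, since otherwise plain retransmission suffices. If $c_2>c_1$, lower $c_2$ to $c_1$. The conditions remain true, because (10) then follows from $R_1\le c_1$ and (12) follows from (11). So assume $c_2\le c_1$.

*Step 1: the rules.* The batch of $U_2$ in frame $k$ is $\kappa_2N_{k-2}<n\le\kappa_2N_{k-1}$. Call its tokens *private* if their label is $\{2\}$ and *shared* if it is $\{2,3\}$. A selected private token is promoted when $U_3$ receives the slot and $U_2$ does not. No other token is ever promoted. In particular, every private token is an unchanged $\mathbf y_n$.

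The batch of $U_3$ is $\kappa_3N_{k-3}<n\le\kappa_3N_{k-2}$. User $U_2$ has already decoded this batch, so all tokens of $U_3$ get the label $\{2,3\}$. We do not load any $\mathbf y_n$ that $U_3$ overheard as a private token in a clearing stage. The proof of Lemma 1 is unaffected by these two changes.

In the leader stage, $U_3$ is served whenever $3\in T$ and it has a token. When $T=\{2,3\}$, user $U_2$ is served with a shared token if it has one. When $T=\{2\}$, it is served with a private token, or failing that a shared one. Private tokens are always selected uniformly at random.

The clearing stage has two parts. The first sends private tokens alone, with $T=\{2\}$, until none is left. The second uses $T=\{2,3\}$ and serves every follower that still has a token.

*Step 2: the leader stage.* We count slots and tokens in units of $k/R_1$ and omit terms that tend to zero. By (2), the leader stage has length $R_1/c_1$. The numbers of slots with $j\in T$ and with $T=\{2\}$ are, respectively,

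$$m_j=R_1\Big(\frac1{c_1}-\frac1{c_{1j}}\Big),\qquad m'=R_1\Big(\frac1{c_{13}}-\frac1{c_{123}}\Big).$$

User $U_2$ starts with $c_2\ell_2$ tokens, of which $c_{23}\ell'$ are private, where

$$\ell_2=R_2\Big(\frac1{c_2}-\frac1{c_{12}}\Big),\qquad\ell'=R_2\Big(\frac1{c_{23}}-\frac1{c_{123}}\Big).$$

Direct calculation gives

$$\frac{\ell'/m'}{\ell_2/m_2}=\frac{c_2c_{13}}{c_1c_{23}}\le1,$$

since $c_1c_{23}-c_2c_{13}=c_3(c_1-c_2)$. Together with $c_{23}\ell'\le c_2\ell_2$, this implies

$$c_{23}(\ell'-\varphi m')^+\le c_2(\ell_2-\varphi m_2)^+\qquad(\varphi\ge0).\tag{13}$$

Suppose a fraction $\varphi$ of the episodes is complete. Let $W$ count the slots so far with $2\in T$ in which $U_2$ was not served. A selected token is deleted with probability $c_2$, and a selected private token is deleted or promoted with probability $c_{23}$. So $U_2$ holds $c_2(\ell_2-\varphi m_2+W)$ tokens, of which $c_{23}(\ell'-\varphi m')^+$ are private.

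For $\varphi\le\ell_2/m_2$, inequality (13) shows that at least $c_2W$ tokens are shared. But $W$ grows only when there is no shared token. Hence $W$ is negligible up to $\varphi=\min\{1,\ell_2/m_2\}$. The leader stage thus leaves $U_2$ with $c_2(\ell_2-m_2)^+$ tokens, of which $c_{23}z$ are private, where

$$z=(\ell'-m')^+\le(\ell_2-m_2)^+.\tag{14}$$

*Step 3: what $U_3$ overhears.* The first part of the clearing stage has length $z$. During it, $U_3$ receives $c_3z$ distinct symbols $\mathbf y_n$, all with $3\notin E_n$.

Given the set of private tokens loaded and the number overheard, the overheard ones form a uniformly random subset. The private tokens are themselves evenly spread, because the sets $E_n$ are independent and identically distributed. By Hoeffding's inequality for sampling without replacement [10], the overheard symbols have density $c_3z/R_2$ in every subinterval of the batch, up to $o(k)$ indices.

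A batch of $U_3$ in frame $k$ meets a bounded number of batches of $U_2$, all from frames of order $k$. Hence $U_3$ starts the frame with $c_3\ell_3$ tokens, where

$$\ell_3=R_3\Big(\frac1{c_3}-\frac1{c_{13}}-\frac z{R_2}\Big).$$

It ends the leader stage with $c_3(\ell_3-m_3)^+$ tokens.

*Step 4: the frame length.* In the second part of the clearing stage, $U_2$ needs time $(\ell_2-m_2)^+-z$ and $U_3$ needs time $(\ell_3-m_3)^+$. They are served together. By (14), the whole frame has length

$$\frac{R_1}{c_1}+\max\{0,\ \ell_2-m_2,\ z+\ell_3-m_3\}.$$

The first alternative gives $R_1/c_1$, and the second gives the left side of (10). The third gives

$$\frac{R_3}{c_3}+\frac{R_1-R_3}{c_{13}}+(1-\sigma)z.\tag{15}$$

This is the left side of (11) if $z=0$, and the left side of (12) if $z>0$. So the frame lasts at most one unit, and Lemma 2 applies. ∎

*Proof of Corollary 1.* Give all other users rate zero, and consider $\boldsymbol R=(c_3+x,\ c_3,\ c_3-y)$ for small $x,y\ge0$. The condition on $R_1$ and (10) hold strictly. At $x=0$ we have $z=c_3(1/c_{23}-1/c_{13})>0$, so by (15), condition (12) implies (11) nearby. Condition (12) reads

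$$y\ge\frac x{a+bx},\qquad a=c_{13}\Big(\frac1{c_3}-\frac1{c_{23}}\Big)>0,\qquad b=\frac1{c_3}\Big(1-\frac{c_{13}}{c_{123}}\Big)>0.$$

The function $x/(a+bx)$ is strictly concave. The midpoint of two points on its graph therefore violates the condition. ∎

Consider the block problem in which all packets are available in advance and $U_i$ must decode the first $R_it$ of them by a single deadline $t$. There, time sharing achieves this midpoint. Delivering in order at all times thus has a real cost in rate.

## V. Numerical Results

Table I evaluates Theorem 2 for the five settings of [8]. The entries come from the formulas, not from simulation. Users before the semicolon are served at rate $\theta=\min\{\lambda,c_1\}$, and the last two columns refer to the remaining users.

**Table I. Simultaneously achievable rates and individual optima.**

| Setting | $\lambda$ | Capacities | Simultaneous rates $\rho_\theta(c_i)$ | Individual optima |
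|---|---|---|---|---|
| A | .85 | .8; .6, .4, .2 | .2250, .0667, .0125 | the same |
| B | .85 | .9; .8, .7, .5, .3 | .5647, .2882, .0882, .0227 | .5778, .3111, .1111, .0381 |
| C | .6 | .8, .7; .5, .3, .2 | .3333, .0857, .0333 | .3571, .1163, .0571 |
| D | .6 | .9, .8, .7; .5, .4 | .3333, .1778 | .3571, .2095 |
| E | .8 | .9, .85, .8; .75, .7, .65, .6, .5 | .5625, .4083, .3018, .2250, .1250 | the same |

The simultaneous rates remain achievable if any number of further users join.

To illustrate Corollary 1, take capacities $(0.8,0.6,0.4)$, $\lambda\ge0.7$ and $R_2=0.4$. The largest $R_3$ is $0.4$ at $R_1=0.4$ and $0.1270$ at $R_1=0.7$. At $R_1=0.55$ it is $0.2599$, below the average $0.2635$ of those two values.

## VI. Conclusions

With independent erasures and perfect feedback, multirate delivery scales to any number of users. When one user is served at capacity, every other user can have the best rate it could obtain if it were alone with that user. For three users we have found all achievable rates, and the region need not be convex.

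We have not determined the whole region for four or more users, and we do not claim that Theorem 1 is tight there. Our rates are limits in time for a fixed number of users. The scheme uses exponentially many labels, so convergence may be slow in a large network, and we give no delay guarantee.
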